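\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal scaling of MCMC algorithms with nonsmooth priors:\\ linearising a smooth potential to any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study targets proportional to $\exp(-V)\rho$ in $\bbR^d$, where $V$ is smooth and $\rho$ is an arbitrary measure, accessed only by sampling its product with an isotropic Gaussian density. We assume dimension-free bounds on finitely many higher derivatives of $V$, in a norm such as the maximum norm. For every $\mu>0$ we construct a Metropolis algorithm with step variance of order $d^{-\mu}$ whose acceptance rate at stationarity tends to one, uniformly in $\rho$. A step uses one such sample and a number of gradient evaluations that depends only on $\mu$. Neither $V$ nor $\rho$ needs a product structure. Under a dimension-free isoperimetric inequality, the chain mixes from a warm start in $O(d^\mu)$ steps, up to logarithms. If $\rho$ is log-concave and the target is strongly log-concave, we obtain a high-accuracy sampler from a cold start with the same dependence on $d$. The best previous bound for this oracle, which asks less smoothness of $V$, is $d^{1/2}$. For absolutely continuous product targets we find the exact scaling limit. When it is nondegenerate, the optimal acceptance rate is independent of the prior, however irregular its density.
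\end{abstract}

\section{Introduction}

This paper is concerned with the scaling of MCMC algorithms for distributions
\begin{equation}\label{eq:target}
\pi(dq)\propto \exp(-V(q))\,\rho(dq),\qquad q\in\bbR^d .
\end{equation}
The potential $V$, typically a negative log-likelihood, is smooth. The Borel measure $\rho$, which we call the prior, is subject only to the requirement that \eqref{eq:target} can be normalised. It may describe a constraint or an $\ell^1$ penalty, or have a density that is nowhere continuous.

The efficiency of a Metropolis algorithm in high dimension is governed by the largest proposal variance $\delta$ that does not cause almost all proposals to be rejected. For smooth product densities, Random Walk Metropolis (RWM) allows $\delta\sim d^{-1}$ \cite{RGG} and MALA allows $\delta\sim d^{-1/3}$ \cite{RR}. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} have shown that Hamiltonian integrators of high order reach $\delta\sim d^{-\mu}$ for any $\mu>0$. Without smoothness the known exponents are worse, and they change with the singularity. A density that jumps at the boundary of its support forces $\delta\sim d^{-2}$ on RWM \cite{NRY}. The Laplace density forces $\delta\sim d^{-2/3}$ on proximal versions of MALA \cite{CDJR}. Rough densities give a continuum of further exponents \cite{VK}.

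A natural remedy is to build the prior into the proposal. We assume that it is possible to draw from the \emph{Gaussian tilts}
\begin{equation}\label{eq:tilt}
\rho_{\zeta,\tau}(dx)\propto\exp\Big(-\frac{|x-\zeta|^2}{2\tau}\Big)\rho(dx),\qquad \zeta\in\bbR^d,
\end{equation}
for small $\tau>0$. This is the restricted Gaussian oracle of \cite{LST,MFWB}, the sampling counterpart of a proximal map. For a product prior it amounts to $d$ univariate draws. When $\rho$ is log-concave and $V$ is strongly convex with Lipschitz gradient, those references need a number of oracle calls essentially linear in $d$. Liu and Chewi \cite{LC} recently reduced this to $d^{1/2}$, the best bound known to us. Much smaller dependence on $d$ has been obtained for approximate sampling of smooth densities, see for instance \cite{LSV,Guo}, but those results do not cover a general prior.

We show that every exponent $\mu>0$ can be reached \emph{whatever the prior}, provided that $V$ has bounded higher derivatives (Condition 1 below). For each integer $\nu\geq2$ we construct an explicit Metropolis algorithm that uses one draw from \eqref{eq:tilt} and a fixed number of gradients per step. Under Condition 1 we prove the following.
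\begin{itemize}
\item For every $\rho$, the acceptance rate at stationarity is close to one with $\delta\sim d^{-2/\nu}$, up to a logarithm. If $\pi$ satisfies a dimension-free isoperimetric inequality, the chain mixes from a warm start in about $1/\delta$ steps (Theorem~\ref{th:main}).
\item For products of identical factors whose prior has a density, the scaling $\delta=\ell^2d^{-1/\nu}$ gives the limit acceptance formula that \cite{DSZ} found for smooth targets (Theorem~\ref{th:product}).
\item If $\rho$ is log-concave and $\pi$ is strongly log-concave, a sample with total variation error $\varepsilon$ is obtained from a cold start at cost $\kappa d^{2/\nu}$ times the fourth power of a logarithm (Theorem~\ref{th:cold}). The condition number $\kappa$ is formed with the constant of Condition 1.
\end{itemize}
The results cover, for example, logistic regression with an arbitrary design matrix, with $d$ replaced by the number of parameters plus the number of observations.

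The Hamiltonian construction of \cite{DSZ} is not available for \eqref{eq:target}, since $\rho$ need not define a force. Nor does it help to split the dynamics into a gradient step and a random step for the prior: splittings of order above two contain negative time steps \cite{Sheng}, and a random step cannot be run backwards.

The key to our construction is to leave $\rho$ alone and to remove the nonlinearity of $V$. We draw a sequence of auxiliary Gaussian vectors. Conditioning on each of them changes the potential, and by Euler's identity for homogeneous polynomials the change can be made to cancel a prescribed degree of its Taylor expansion. After finitely many draws the conditional law of $q$ is a tilt \eqref{eq:tilt}, up to an error of arbitrarily high order. For quadratic $V$, linearisation by a Gaussian auxiliary variable is the Hubbard--Stratonovich transformation \cite{Hub}. Auxiliary variables were combined with a first order expansion of $V$ in \cite{TP,LC}, and with a fixed quadratic approximation in \cite{RG}. To our knowledge the recursion used here is new.

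The paper has six sections. Section~\ref{sec:prelim} describes the algorithms and their error. Section~\ref{sec:main} contains the main scaling result and the analysis of optimal tuning. Section~\ref{sec:cold} treats log-concave targets, and Section~\ref{sec:proofs} supplies the proofs. The last section discusses limitations.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|\cdot|$ is the Euclidean norm, $\delta=h^2$, and $\nu\geq2$ is a fixed integer. The letters $C$ and $c$ denote positive constants that depend only on $\nu$ and may change from line to line.

\subsection{MCMC algorithms}

Set $n_0=2$ and $n_{i+1}=\min(2n_i,\nu)$, stopping when $\nu$ is reached. For each $i\geq1$ form the \emph{sweep}
\[
\frac1{n_i-1},\ \frac1{n_i-2},\ \dots,\ \frac12,\ 1 .
\]
Let $\theta_1,\dots,\theta_K$ be the concatenation of the sweeps. Then $K\leq3\nu-2$. We put $\tau=\delta/(K+1)$.

Given $z=(z_0,\dots,z_K)$ with $z_j\in\bbR^d$, we define functions of $x\in\bbR^d$ by
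\[
V_1(x)=V(x)-V(z_0)-\nabla V(z_0)\cdot(x-z_0),\qquad G_1(x)=\nabla V(x)-\nabla V(z_0),
\]
and, for $j=1,\dots,K$,
\begin{align}
v_j(x)&=z_j-x+\theta_j\delta\, G_j(x),\nonumber\\
V_{j+1}(x)&=V_j(x)+\theta_j(z_j-x)\cdot G_j(x)+\tfrac12\theta_j^2\delta\,|G_j(x)|^2,\label{eq:V}\\
G_{j+1}(x)&=(1-\theta_j)G_j(x)+\theta_j\,\frac{G_j(x+\eta v_j(x))-G_j(x)}{\eta}.\label{eq:G}
\end{align}
Here $\eta\geq0$ is a small parameter, and for $\eta=0$ the quotient means $DG_j(x)[v_j(x)]$. Note that $V_j$ and $G_j$ involve only $z_0,\dots,z_{j-1}$. We call $W=V_{K+1}$ the \emph{residual potential}. The superscript $\circ$ marks the functions obtained with $\eta=0$ and the same $z$. Differentiation of \eqref{eq:V} shows by induction that $G_j^\circ=\nabla V_j^\circ$.

One step of the algorithm from the state $q$ is as follows.
\begin{enumerate}
\item Draw independent $p_0,\dots,p_K\sim N(0,I_d)$ and compute in turn
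\begin{equation}\label{eq:z}
z_0=q+hp_0,\qquad z_j=q-\theta_j\delta\,G_j(q)+hp_j,\quad j=1,\dots,K .
\end{equation}
\item Draw $q^\star\sim\rho_{\zeta,\tau}$, where $\zeta=\bar z-\tau\nabla V(z_0)$ and $\bar z$ is the average of $z_0,\dots,z_K$.
\item Move to $q^\star$ with probability $a=\min(1,e^{-\Delta})$, where $\Delta=W(q^\star)-W(q)$.
\end{enumerate}
For $\eta>0$ a step uses at most $2^K+1$ evaluations of $\nabla V$, the values $V(q)$ and $V(q^\star)$, and one draw from \eqref{eq:tilt}.

\begin{lemma}\label{lem:exact}
Whenever the tilts in step 2 can be normalised, the chain is reversible with respect to $\pi$, for every $\eta\geq0$.
\end{lemma}

\begin{proof}
Given $q=x$ and $z_0,\dots,z_{j-1}$, the density of $z_j$ is a constant multiple of $\exp(-|v_j(x)|^2/(2\delta))$. By \eqref{eq:V},
\[
\frac{|v_j(x)|^2}{2\delta}=\frac{|z_j-x|^2}{2\delta}+V_{j+1}(x)-V_j(x).
\]
Therefore, if $q\sim\pi$, the law of $(q,z)$ is
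\begin{equation}\label{eq:joint}
\Pi(dx,dz)=Z^{-1}e^{-W(x)-E(x,z)}\rho(dx)\,dz,
\end{equation}
with $Z$ a constant and
\[
E(x,z)=V(z_0)+\nabla V(z_0)\cdot(x-z_0)+\sum_{j=0}^K\frac{|z_j-x|^2}{2\delta}.
\]
As a function of $x$, $E$ equals $|x-\zeta|^2/(2\tau)$ plus a constant. Hence $\Pi(dx\mid z)\propto e^{-W(x)}\rho_{\zeta,\tau}(dx)$, and steps 2 and 3 are an independence Metropolis step for this conditional law. Averaging over $z$ preserves detailed balance.
\end{proof}

The first members of the family are:
\begin{itemize}
\item $\nu=2$. Here $K=0$, and the proposal is the one used in \cite{LC}.
\item $\nu=3$. The coefficients are $1/2,1$. For $V(x)=\lambda x^2/2$ and $z_0=0$ one finds $G_1=\lambda x$, then $G_2=\lambda z_1/2+\delta\lambda^2x/4$, and finally $G_3=\delta\lambda^2v_2/4$. To leading order, $z_1$ removes the quadratic part of the potential and $z_2$ removes the linear part that $z_1$ left behind.
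\item $\nu=4$. The coefficients are $1/3,1/2,1$.
\end{itemize}

\subsection{Properties of the residual potential}

The following is our only standing hypothesis.

\medskip
\emph{Condition 1.} There is a norm $\|\cdot\|$ on $\bbR^d$ with
\[
d^{-1/2}|u|\leq\|u\|\leq|u|,\qquad \bbE\|p\|\leq\sqrt{2\log 2d}\quad\text{for }p\sim N(0,I_d),
\]
and a constant $L>0$, such that $V\in C^{3\nu+1}$ and, for all $x,u_1,\dots,u_k$,
\[
\|D^k\nabla V(x)[u_1,\dots,u_k]\|\leq L^{(k+1)/2}\|u_1\|\cdots\|u_k\|,\qquad 1\leq k\leq3\nu .
\]

\medskip
The algorithm does not need to know the norm. The condition holds with $L$ independent of $d$ in the following cases, and for any rotation of them.
\begin{itemize}
\item \emph{Local interactions.} $V$ is a sum of terms with uniformly bounded derivatives of orders $2$ to $3\nu+1$. Each term involves boundedly many coordinates, and each coordinate enters boundedly many terms. Use the maximum norm.
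\item \emph{Mean-field interactions.} $V(q)=d\,v(q/\sqrt d)$, where the derivatives of $v$ of those orders are uniformly bounded as multilinear forms on Euclidean space. Use $\|u\|=|u|/\sqrt d$.
\end{itemize}

We always take $0\leq\eta\leq(L\delta)^{\nu+1}$. The next result says that $W$ is almost constant near $z_0$.

\begin{theorem}\label{th:flat}
Assume Condition 1 with $L=1$, and let $h\leq\gamma\leq1$. If $\|x-z_0\|\leq\gamma$ and $\|z_i-z_0\|\leq\gamma$ for all $i$, then
\begin{equation}\label{eq:flat}
|W(x)-W^\circ(z_0)|\leq C d\,\gamma^\nu .
\end{equation}
Moreover, for $1\leq j\leq K$, with the hypothesis on $z_i$ needed only for $i<j$,
\begin{equation}\label{eq:Gbounds}
\|G_j(x)\|\leq C\gamma,\qquad \|DG_j^\circ(x)\|\leq C,\qquad\|G_j(x)-G_j^\circ(x)\|\leq C\eta .
\end{equation}
\end{theorem}

Norms of linear and multilinear maps are those induced by $\|\cdot\|$. The proof is in Section~\ref{sec:proofs}. The bound \eqref{eq:flat} takes the place of the energy error estimate in the Hamiltonian theory. It is deterministic and does not involve $\rho$.

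\subsection{Scaling the potential and linear maps}\label{sec:linear}

The algorithm commutes with the change of variables $q\mapsto\sqrt L\,q$, $\delta\mapsto L\delta$. We therefore take $L=1$ in all proofs.

The matrix $D^k\nabla V(x)[u_1,\dots,u_{k-1},\cdot\,]$ is symmetric. Its Euclidean operator norm is thus its spectral radius, which is at most any induced norm. For $L=1$ this gives
\begin{equation}\label{eq:mixed}
|D^k\nabla V(x)[u_1,\dots,u_{k-1},e]|\leq\|u_1\|\cdots\|u_{k-1}\|\,|e| .
\end{equation}
In particular, for general $L$, the gradient is $L$-Lipschitz in the usual sense. Since $e^{-V}\rho$ is finite, the tilts \eqref{eq:tilt} can be normalised when $L\tau<1$.

The freedom to use singular priors enlarges the class of admissible potentials. Suppose that $V(q)=\sum_{i=1}^N\phi_i((Xq)_i)$, where $X$ is any $N\times d$ matrix, with Euclidean operator norm $s>0$, and the $\phi_i$ have uniformly bounded derivatives of orders $2$ to $3\nu+1$. Compute once a $d\times d$ matrix $Y$ with $Y^TY=I_d-X^TX/s^2$. The map $Jq=(Xq/s,Yq)$ is an isometry into $\bbR^{N+d}$, and the image of $\pi$ has potential $\sum_{i\leq N}\phi_i(su_i)$. This satisfies Condition 1 in the maximum norm with $L=O(s^2)$. The tilts of the image of $\rho$ are images of tilts of $\rho$, because $|Jx-\zeta|^2-|x-J^T\zeta|^2$ does not depend on $x$. Theorems~\ref{th:main} and~\ref{th:cold} thus apply in dimension $N+d$. For logistic regression, $L$ is within a constant factor of the usual Lipschitz constant $s^2/4$.

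\section{Optimal scaling with an arbitrary prior}\label{sec:main}

\subsection{A general scaling result}

Convergence of the chain needs a hypothesis that excludes bottlenecks.

\medskip
\emph{Condition 2.} There is $\psi>0$ such that every measurable partition $\bbR^d=S_1\cup S_2\cup S_3$ satisfies $\pi(S_3)\geq\psi\,{\rm dist}(S_1,S_2)\,\pi(S_1)\pi(S_2)$, where the distance is Euclidean.

\medskip
Let $P$ denote the transition kernel. An initial law $\pi_0$ is \emph{$M$-warm} if $\pi_0\leq M\pi$. The main result is the following.

\begin{theorem}\label{th:main}
Assume Condition 1. Let $t\geq1$ and suppose that
\begin{equation}\label{eq:omega}
\omega:=d\,\big[L\delta\,(t+\log2d)\big]^{\nu/2}\leq c .
\end{equation}
Then, for every prior $\rho$:
\begin{enumerate}
\item[(i)] At stationarity, $\bbE(a)\geq1-C(\omega+e^{-t})$.
\item[(ii)] If Condition 2 holds and $\pi_0$ is $M$-warm, then for all $n\geq1$
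\[
\TV(\pi_0P^n,\pi)\leq\sqrt M\exp\big(-cn\min(1,\psi^2\delta)\big)+CnMe^{-t}.
\]
\end{enumerate}
\end{theorem}

Given $\mu>0$, take $\nu>2/\mu$, $\delta=d^{-\mu}/L$ and $t=\log d$. By (i), the acceptance rate tends to one as $d\to\infty$, uniformly in $\rho$. With $t$ logarithmic in all the parameters and equality in \eqref{eq:omega}, part (ii) gives error $\varepsilon$ after $(1+L/\psi^2)\,d^{2/\nu}$ steps, up to logarithmic factors in $d$, $M$, $1/\varepsilon$ and $1+L/\psi^2$.

We outline the proof here and give the details in Section~\ref{sec:proofs}. With high probability $q$ and all the $z_j$ lie in a ball of radius $\gamma\approx h\sqrt{t+\log2d}$ around $z_0$. If $q^\star$ also lies in this ball, Theorem~\ref{th:flat} shows that it is very likely to be accepted. The difficulty is that an arbitrary prior might pull $q^\star$ out of the ball, to places where nothing is known about $W$. To exclude this, we replace $W(x)$ in \eqref{eq:joint} by $W^\circ(z_0)$. Under the resulting measure, the law of $x$ given $z$ is exactly the proposal. We then condition in the opposite direction. The law of $z$ given $x$ does not involve $\rho$, and it is a small perturbation of a Gaussian, so it keeps $z_0$ near $x$. This proves (i), and (ii) follows by a conductance argument.

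\begin{remark}
The proof also treats the variant in which the proposal is conditioned to lie in the ball. Under Conditions 1 and 2 and \eqref{eq:omega}, that chain has spectral gap at least $c\min(1,\psi^2\delta)$. For a product prior and the maximum norm, it only requires truncated univariate draws.
\end{remark}

\subsection{Product targets and Squared Jumping Distance}

For products the limit can be identified exactly, and a larger step is possible. Fix $m$, and let the target be the product of $d$ copies of a probability density on $\bbR^m$ proportional to $e^{-v}f$. The potential is $\sum_iv(q_i)$ and the prior has density $\prod_if(q_i)$. We measure the progress of the chain by the squared jumping distance
\[
{\cal SJD}_d=\frac1d\sum_{i=1}^d\bbE\big(a\,|q_i^\star-q_i|^2\big).
\]

\begin{theorem}\label{th:product}
Let $v\in C^\infty(\bbR^m)$ have bounded derivatives of orders $2$ to $3\nu+1$. Let $f\geq0$ be any measurable function with $0<\int e^{-v}f<\infty$. There is $\Sigma\in[0,\infty)$ such that, for every $\ell>0$, the choice $\delta=\ell^2d^{-1/\nu}$ gives at stationarity
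\[
\lim_{d\to\infty}\bbE(a)=A:=2\Phi\Big(-\frac{\ell^\nu\sqrt\Sigma}2\Big),\qquad
\lim_{d\to\infty}d^{1/\nu}{\cal SJD}_d=\frac{2m}{K+1}\,\ell^2A,
\]
where $\Phi$ is the standard normal distribution function. If $\nabla^\nu v\neq0$ on a set of positive probability, then $\Sigma>0$.
\end{theorem}

When $\Sigma>0$, the limit of the jumping distance is proportional to $A\,[\Phi^{-1}(1-A/2)]^{2/\nu}$. The maximiser $A_{\rm opt}$ depends on neither $v$ nor $f$, and is listed in Table~\ref{table}. For odd $\nu$ the values are those obtained in \cite{DSZ} for smooth targets. Even values of $\nu$, which a single step of a reversible integrator cannot produce, also occur here.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$\nu$&2&3&4&5&6&7\\
\midrule
$A_{\rm opt}$&0.452&0.574&0.651&0.704&0.743&0.773\\
\bottomrule
\end{tabular}
\caption{Acceptance rates that maximise the limit in Theorem~\ref{th:product}.}\label{table}
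\end{table}

\section{Log-concave targets from a cold start}\label{sec:cold}

For $\beta\geq0$, call a measure \emph{$\beta$-strongly log-concave} if it has a density $\exp(-g(x)-\beta|x|^2/2)$ with respect to Lebesgue measure on an affine subspace, where $g$ is convex and may take the value $+\infty$. For $\beta=0$ we simply say log-concave. In this setting the warm start can be dispensed with.

\begin{theorem}\label{th:cold}
Assume Condition 1. Let $\rho$ be log-concave and let $\pi$ be $(L/\kappa)$-strongly log-concave, with $\kappa\geq1$. Suppose that we are given $q_0\in\bbR^d$, a number $D\geq\max(1,\sqrt L\,\bbE_\pi|q-q_0|)$ and $\varepsilon\in(0,1/2)$. Then a sample whose law is within $\varepsilon$ of $\pi$ in total variation can be generated with at most
\[
C\,\kappa\,d^{2/\nu}\log^4\Big(\frac{2\kappa dD}{\varepsilon}\Big)
\]
evaluations of $V$ and $\nabla V$ and draws from \eqref{eq:tilt}.
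\end{theorem}

The outer loop of the algorithm is the proximal sampler \cite{LST,CCSW}. From a point $x$, it draws $y\sim N(x,\delta I_d)$ and then a new point from the tilt $\pi_{y,\delta}$ of $\pi$. This tilt is itself of the form \eqref{eq:target}, with prior $\rho_{y,\delta}$, and the tilts of that prior are tilts of $\rho$. We sample $\pi_{y,\delta}$ by running the algorithm of Section~\ref{sec:prelim} from $x$, first for $n$ steps in which every proposal is accepted and then for $n$ Metropolis steps. A logarithmic $n$ suffices. The use of an unadjusted chain to supply a warm start follows \cite{AC}.

\section{Missing proofs}\label{sec:proofs}

Recall that $L=1$ in this section.

\bigskip
\emph{Proof of Theorem~\ref{th:flat}:}

We begin with $\eta=0$. Differentiating \eqref{eq:G} $k$ times gives
\begin{equation}\label{eq:Dk}
D^kG^\circ_{j+1}=\big(1-(k+1)\theta_j\big)D^kG^\circ_j+\theta_jD^{k+1}G^\circ_j[z_j-x,\cdot\,]+\theta_j^2\delta\,D^k\big(DG^\circ_j[G^\circ_j]\big).
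\end{equation}
Put $b_k^j=\gamma^{k+1}\|D^kG_j^\circ(x)\|$ for $0\leq k\leq K+1-j$. All statements below refer to this range of $k$. Since $\|z_j-x\|\leq2\gamma$, $\theta_j\leq1$ and $\delta\leq\gamma^2$, the Leibniz rule yields
\begin{equation}\label{eq:b}
b_k^{j+1}\leq|1-(k+1)\theta_j|\,b_k^j+2b_{k+1}^j+\sum_{i=0}^k\binom ki b_{i+1}^jb_{k-i}^j .
\end{equation}

Say that stage $j$ has \emph{order $n$} if $b_k^j\leq C\gamma^{\max(n,k+1)}$ for all $k$. By Condition 1, stage 1 has order 2. We claim that, for $n<n'\leq2n$, the sweep $1/(n'-1),\dots,1$ turns order $n$ into order $n'$.

Let $S(l)$ be the statement that the stage has order $n$ and that, in addition, $b_k\leq C\gamma^{\max(n',k+1)}$ for $k\geq l$. Order $n$ implies $S(n'-1)$, and $S(0)$ is order $n'$. Suppose that $S(l)$ holds and that $\theta_j=1/l$. The sum in \eqref{eq:b} is at most $C\gamma^{\max(2n,k+3)}$, so order $n$ is preserved. For $k\geq l-1$ the middle term is at most $C\gamma^{\max(n',k+2)}$. The first term satisfies the improved bound for $k\geq l$, and it vanishes for $k=l-1$. Hence $S(l-1)$ holds at the next stage, which proves the claim.

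Stage $K+1$ therefore has order $\nu$, so that $\|\nabla W^\circ\|\leq C\gamma^{\nu-1}$ on the whole ball. Integrating along a segment and using $|u\cdot u'|\leq d\,\|u\|\,\|u'\|$ gives \eqref{eq:flat} for $\eta=0$. Every stage has order 2, and so $\|G_j^\circ\|\leq C\gamma$ and $\|DG_j^\circ\|\leq C$.

For general $\eta\in[0,1]$, write the quotient in \eqref{eq:G} as $\int_0^1DG_j(x+s\eta v_j)[v_j]\,ds$. Induction on $j$ and the chain rule then show the following. For every $r>0$, if $x$ and the $z_i$ are within distance $r$ of $z_0$ in the norm $\|\cdot\|$, then $G_j$ and its derivatives in $(x,z_1,\dots,z_{j-1},\eta)$ up to order $3\nu+1-j$ are bounded in terms of $r$ and $\nu$ alone. (The inductive step uses the hypothesis with a larger $r$.) In particular $\|G_j-G_j^\circ\|\leq C\eta$, and \eqref{eq:V} gives $|W-W^\circ|\leq Cd\eta$. Since $\eta\leq\gamma^\nu$, the proof is complete.

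\bigskip
\emph{Proof of Theorem~\ref{th:main}:}

The norm $\|\cdot\|$ is 1-Lipschitz on Euclidean space. By Gaussian concentration we may choose $R=C\sqrt{t+\log2d}\geq2$ so that
\begin{equation}\label{eq:R}
(\bbE\|p\|^t)^{1/t}\leq\frac{R}{1000(K+1)} .
\end{equation}
Put $\gamma=hR$. If $c$ in \eqref{eq:omega} is small, then $\gamma$ is small and the right side of \eqref{eq:flat} equals $\bar\omega:=C\omega\leq1/20$.

Call the noise \emph{small} if $\|p_j\|\leq R/30$ for all $j$. By \eqref{eq:R} and Markov's inequality, this fails with probability at most $e^{-t}/10$. Call $z$ \emph{regular} if $\|z_j-z_0\|\leq\gamma/10$ for all $j$, and define
\[
B=\{x:\|x-z_0\|<\gamma\},\qquad\Gamma=\{(x,z): z\text{ regular},\ x\in B\}.
\]
For small noise we have $\|q-z_0\|\leq\gamma/30$. Moreover \eqref{eq:z} and \eqref{eq:Gbounds} give, by induction, $\|z_j-z_0\|\leq\gamma/15+C\delta\gamma\leq\gamma/10$. Thus small noise implies $(q,z)\in\Gamma$, whatever the value of $q$.

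We need three lemmas. Write $w_j=z_j-z_0$ and $U(z_0,w)=W^\circ(z_0)$.

\begin{lemma}\label{lem:tree}
If $z$ is regular, then $\|\nabla_{z_0}U(z_0,w)\|\leq C\gamma$, where $w$ is held fixed.
\end{lemma}

\begin{proof}
Define \emph{trees} recursively. The vectors $z_i-x$ and $G_1(x)$ are trees, called leaves. If $T_1,\dots,T_k$ are trees and $k\geq1$, then so is $D^k\nabla V(x)[T_1,\dots,T_k]$. The $x$-derivative of a tree in the direction of a tree is a linear combination of trees. By \eqref{eq:G}, each $G_j^\circ$ is therefore a linear combination of at most $C$ trees, with sizes and coefficients at most $C$, in which only $k\leq j-1$ occurs. By \eqref{eq:V}, $W^\circ-V_1$ is a similar combination of inner products of two trees.

At $x=z_0$ we have $V_1=0$, and the leaves are the fixed vectors $w_i$ or zero. Each inner product is a full contraction of symmetric tensors $\nabla^{k+1}V(z_0)$ and leaves along the edges of a graph without cycles. Its gradient in $z_0$ is a sum of terms, in each of which one tensor receives an extra free index. Rooting the graph at that tensor displays the term as a tree. By Condition 1, the norm of a tree is at most the product of the norms of its leaves, and hence at most $\gamma$.
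\end{proof}

\begin{lemma}\label{lem:local}
Let $q\sim\pi$, and call the step \emph{good} if $(q,z)\in\Gamma$ and $q^\star\in B$. For every prior and every measurable set $S$,
\[
\bbP(\text{not good})\leq Ce^{-t},\qquad \bbP(\text{good},\ q^\star\in S)\leq e^{2\bar\omega}\pi(S).
\]
\end{lemma}

\begin{proof}
Introduce the measure
\[
\widetilde\Pi(dx,dz)=Z^{-1}1_{\{z\text{ regular}\}}\,e^{-U(z_0,w)-E(x,z)}\rho(dx)\,dz .
\]
By \eqref{eq:flat}, the densities of $\Pi$ and $\widetilde\Pi$ agree on $\Gamma$ up to a factor $e^{\pm\bar\omega}$. Under $\widetilde\Pi$, the law of $x$ given $z$ is $\rho_{\zeta,\tau}$.

Now fix $x$ and a regular $w$. Under $\widetilde\Pi$, the vector $y=z_0-x$ has density proportional to
\begin{equation}\label{eq:y}
\exp\Big(-\frac{|y+\bar w|^2}{2\tau}-\Psi(y)\Big),\qquad\Psi(y)=V(x+y)-\nabla V(x+y)\cdot y+U(x+y,w),
\end{equation}
where $\bar w$ is the average of $w_0,\dots,w_K$. We have $\nabla\Psi=-\nabla^2V(x+y)\,y+\nabla_{z_0}U$. Lemma~\ref{lem:tree} and \eqref{eq:mixed} give, for all $y$,
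\[
\|\nabla\Psi(y)\|\leq\|y\|+C\gamma,\qquad|\nabla\Psi(y)|\leq|y|+C\sqrt d .
\]
As $\tau<1/2$, the second bound shows that \eqref{eq:y} is integrable and that ${\cal N}=(\bbE\|y\|^t)^{1/t}$ is finite. The law \eqref{eq:y} is invariant for the Langevin equation
\[
dY_s=-\big(Y_s+\bar w+\tau\nabla\Psi(Y_s)\big)\,ds+\sqrt{2\tau}\,d{\cal B}_s,
\]
where ${\cal B}$ is a Brownian motion and the drift is $C^1$ with linear growth. The stationary solution satisfies
\[
Y_0=-\bar w+\sqrt\tau\,p-\tau\int_{-\infty}^0e^{s}\,\nabla\Psi(Y_s)\,ds,\qquad p\sim N(0,I_d).
\]
Minkowski's inequality and \eqref{eq:R} give ${\cal N}\leq\gamma/10+\gamma/1000+\tau({\cal N}+C\gamma)$. Since $\tau$ is small, ${\cal N}\leq\gamma/5$, and so $\bbP(\|y\|\geq\gamma)\leq5^{-t}$.

This bound is uniform in $x$ and $w$. Integration with respect to these variables gives
\[
\widetilde\Pi(\Gamma^c)\leq2e^{-t}\,\widetilde\Pi(\Gamma)\leq2e^{\bar\omega-t}.
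\]
On the event $\{(q,z)\in\Gamma\}$, the law of $z$ is at most $e^{\bar\omega}$ times the $z$-marginal of $\widetilde\Pi$. On that event the law of $(q^\star,z)$ is thus at most $e^{\bar\omega}\widetilde\Pi$. This measure gives mass at most $Ce^{-t}$ to $\Gamma^c$, and on $\Gamma$ it is at most $e^{2\bar\omega}\Pi$. Since $\bbP((q,z)\notin\Gamma)\leq e^{-t}$, both assertions follow.
\end{proof}

\begin{lemma}\label{lem:close}
For any states $q$ and $q'$, the corresponding laws of $z$ are at total variation distance at most $C|q-q'|/h+C\sqrt d\,\eta+e^{-t}/10$.
\end{lemma}

\begin{proof}
We may assume that $|q-q'|\leq h$. Couple $z_0,z_1,\dots$ in turn by maximal couplings. Suppose that the two sequences agree up to index $j-1\geq0$, and that the noise used from $q$ has so far been small. Then $q$ and $q'$ both lie in $B$. The matrix $DG_j^\circ$ is symmetric, so \eqref{eq:Gbounds} also bounds its Euclidean norm. Consequently
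\[
|G_j(q)-G_j(q')|\leq C|q-q'|+C\sqrt d\,\eta .
\]
Two Gaussians with covariance $h^2I_d$ whose means differ by $u$ are at distance at most $|u|/h$. Summing over $j=0,\dots,K$ and adding the probability that the noise is not small proves the lemma.
\end{proof}

In a good step, \eqref{eq:flat} gives $|\Delta|\leq2\bar\omega$. Part (i) therefore follows from Lemma~\ref{lem:local}.

For (ii), define a kernel $Q$ on the support of $\rho$ as follows. Draw $z$ as before. If $(q,z)\notin\Gamma$, stay at $q$. Otherwise draw $q^\star$ from $\rho_{\zeta,\tau}$ conditioned on $B$, and accept it with probability $a$. For regular $z$ this is an independence sampler for $\Pi(\cdot\mid z)$ on $B$ and the identity outside $B$, so $Q$ is reversible. It is also a positive operator, because the kernel $\min(e^{-W(x)},e^{-W(x')})$ is positive semidefinite.

Let $|q-q'|\leq c_1h$, with $c_1$ small in terms of $\nu$. If the two copies of $z$ agree and the noise is small, the same proposal can be used from both states, and each accepts it with probability at least $1-2\bar\omega$. Since $\sqrt d\,\eta\leq\omega$, Lemma~\ref{lem:close} gives $\TV(Q(q,\cdot),Q(q',\cdot))\leq1/2$.

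We now use the conductance argument of \cite{LSim}. For a set $S$ with $\pi(S)\leq1/2$, let
\[
S_1=\{q\in S:Q(q,S^c)<1/4\},\qquad S_2=\{q\in S^c:Q(q,S)<1/4\},
\]
and let $S_3$ be the rest of $\bbR^d$. Then ${\rm dist}(S_1,S_2)\geq c_1h$, and reversibility gives $\int_SQ(q,S^c)\,\pi(dq)\geq\pi(S_3)/8$. If $\pi(S_1)\leq\pi(S)/2$ or $\pi(S_2)\leq\pi(S^c)/2$, then $\pi(S_3)\geq\pi(S)/2$. Otherwise Condition 2 gives $\pi(S_3)\geq c_1\psi h\,\pi(S)/8$. The conductance of $Q$ is thus at least $c\min(1,\psi h)$. The spectral gap of a reversible kernel is at least half the square of its conductance \cite{LSok}. With positivity, this gives
\[
\TV(\pi_0Q^n,\pi)\leq\sqrt M\exp\big(-cn\min(1,\psi^2\delta)\big).
\]
Finally, $P$ and $Q$ can be coupled so that they agree in every good step. Since $\pi_0Q^k\leq M\pi$ for all $k$, Lemma~\ref{lem:local} bounds the probability of a disagreement within $n$ steps by $CnMe^{-t}$. This proves (ii).

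\bigskip
\emph{Proof of Theorem~\ref{th:product}:}

Steps 1 and 2 act independently on the $d$ blocks, and $\Delta$ is the sum of the contributions $\Delta_i$ of the blocks. We apply Theorem~\ref{th:flat} and Lemma~\ref{lem:local} to a single block, in dimension $m$, with $t=3\log d$. Then $\bar\omega\to0$, and all blocks are good with probability $1-O(d^{-2})$. Let $\bbE_g$ denote expectation for one block conditioned on being good. We write $(q,z,q^\star)$ for the variables of that block, and allow constants to depend on $m$.

By \eqref{eq:joint}, the conditioned density of $(q,z,q^\star)$ is $e^{-W(q)}$ times a function that is symmetric in $q$ and $q^\star$. Exchanging $q$ and $q^\star$ thus multiplies it by $e^{-\Delta_1}$, where $|\Delta_1|\leq2\bar\omega$. As in \cite{VK,DSZ}, it follows that
\begin{equation}\label{eq:half}
2\,\bbE_g\Delta_1=\bbE_g\big(\Delta_1(1-e^{-\Delta_1})\big)=(1+o(1))\,\bbE_g\Delta_1^2 .
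\end{equation}
By \eqref{eq:z} and \eqref{eq:Gbounds}, the variables $(z_j-q)/h$ have bounded moments of every order under $\bbE_g$. By the exchange, so do the variables $(z_j-q^\star)/h$, and hence so does $y^\star=(q^\star-q)/h$. Applying Theorem~\ref{th:flat} with the smallest admissible radius shows that $\Delta_1/h^\nu$ also has bounded moments of every order.

Next we find the limit law of $y^\star$. Given $q$ and $p=(p_0,\dots,p_K)$, and without conditioning on goodness, its density is proportional to
\[
\exp\Big(-\frac{K+1}2\Big|y-\frac{\zeta-q}h\Big|^2\Big)f(q+hy).
\]
As $h\to0$, $(\zeta-q)/h$ tends to the average $\bar p$ of the $p_j$. Almost every $q$ is a Lebesgue point of $f$ with $f(q)>0$. Hence the law of $y^\star$ conditioned on any fixed ball converges to $N(\bar p,I_m/(K+1))$ conditioned on that ball. The moment bounds show that no mass escapes to infinity. Therefore, jointly with $(q,p)$,
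\[
y^\star\Rightarrow y_\infty=\bar p+\xi/\sqrt{K+1},
\]
where $\xi\sim N(0,I_m)$ is independent of $(q,p)$.

Put $x=q+hy$ and $z_j=q+hu_j$. The function $W^\circ(x)-W^\circ(z_0)$ is smooth in $(h,q,y,u)$, and by Theorem~\ref{th:flat} it is $O(h^\nu)$. Its quotient by $h^\nu$ thus converges locally uniformly, with all derivatives, to a function $F(q,y,u)$. The difference $W-W^\circ$ is $O(\eta)=o(h^\nu)$. Using the moment bounds, we conclude that
\[
h^{-2\nu}\,\bbE_g\Delta_1^2\to\Sigma:=\bbE\big(F(q,y_\infty,p)-F(q,0,p)\big)^2<\infty .
\]
Letting $h\to0$ in \eqref{eq:Dk} with $k=\nu-1$ gives $\nabla_y^\nu F=\prod_j(1-\nu\theta_j)\,\nabla^\nu v(q)$. The product is nonzero, since every $\theta_j$ exceeds $1/\nu$. So $F(q,\cdot\,,p)$ is not constant when $\nabla^\nu v(q)\neq0$. As $y_\infty$ has a positive density given $(q,p)$, this proves the last assertion of the theorem.

Conditioned on all blocks being good, the $\Delta_i$ are independent, identically distributed and uniformly $o(1)$. By \eqref{eq:half} and $dh^{2\nu}=\ell^{2\nu}$, the Lindeberg theorem gives
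\[
\Delta\Rightarrow N\big(\ell^{2\nu}\Sigma/2,\ \ell^{2\nu}\Sigma\big).
\]
The expectation of $\min(1,e^{-\Delta})$ under this law is $A$.

On the same event, $d^{-1}\sum_i|y_i^\star|^2$ converges in $L^2$ to $\bbE|y_\infty|^2=2m/(K+1)$. For the complementary event, detailed balance given $z$ and the triangle inequality through $z_0$ yield $\bbE(a|y_i^\star|^4)\leq16\,\bbE|\xi|^4$. By the Cauchy--Schwarz inequality, that event contributes $o(\delta)$ to ${\cal SJD}_d$. This gives the second limit.

\bigskip
\emph{Proof of Theorem~\ref{th:cold}:}

We use two known properties of a $\beta$-strongly log-concave probability measure $\sigma$, with $\beta>0$. It satisfies Condition 2 with $\psi=c\sqrt\beta$ \cite{CV}. It also satisfies ${\cal W}_2^2(\sigma',\sigma)\leq(2/\beta)\,{\rm KL}(\sigma'|\sigma)$ for all $\sigma'$ \cite{BL}. Here ${\cal W}_r$ denotes the Wasserstein distance of order $r$.

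The sum of the two Kullback--Leibler divergences between tilts $\sigma_{\zeta,\tau}$ and $\sigma_{\zeta',\tau}$ is the inner product of $(\zeta-\zeta')/\tau$ with the difference of their means. It is therefore at most $|\zeta-\zeta'|\,{\cal W}_2/\tau$. This recovers the known contraction \cite{LST,CCSW}
\begin{equation}\label{eq:contr}
{\cal W}_2(\sigma_{\zeta,\tau},\sigma_{\zeta',\tau})\leq\frac{|\zeta-\zeta'|}{1+\beta\tau},
\end{equation}
valid for any $\beta$-strongly log-concave measure $\sigma$ with $\beta\geq0$, and any $\tau>0$.

Let $\Lambda=\log(2\kappa dD/\varepsilon)$ and $n=t=\lceil C_0\Lambda\rceil$, with $C_0\geq1$ to be chosen. Fix $\delta$ by requiring $\omega=c/n$ in \eqref{eq:omega}. Then $n\bar\omega\leq1$ and $\delta^{-1}\leq Cd^{2/\nu}n^2$. Take $\eta=\min(\delta^{\nu+1},e^{-n})$.

\emph{The unadjusted steps forget their starting point.} Fix $y$, write $\pi'=\pi_{y,\delta}$, and let $P_u$ be the kernel for this target in which all proposals are accepted. Fix small noise and let $\eta=0$. As a function of the state, the centre of the proposal is
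\[
\zeta(q)=q+h\bar p-\tau\Big(\nabla V(q+hp_0)+\sum_{j=1}^K\theta_jG_j^\circ(q)\Big),
\]
where now the $z_i$ vary with $q$ according to \eqref{eq:z}.

We claim that $q\mapsto G_j^\circ(q)$ is $C$-Lipschitz in the Euclidean norm. Use the trees of Lemma~\ref{lem:tree} and induction on $j$. The leaves are $hp_i-\theta_i\delta G_i^\circ(q)$, for $i<j$, and $\nabla V(q)-\nabla V(q+hp_0)$. They are bounded by $C$ in $\|\cdot\|$ and are $C$-Lipschitz in $|\cdot|$. By Condition 1 and \eqref{eq:mixed}, both properties pass from $T_1,\dots,T_k$ to $D^k\nabla V(q)[T_1,\dots,T_k]$. This proves the claim.

The derivative bounds at the end of the proof of Theorem~\ref{th:flat} show that taking $\eta>0$ changes each $z_j$ by at most $C\eta$ in $\|\cdot\|$. Therefore
\[
|\zeta(q)-\zeta(q')|\leq(1+C\delta)|q-q'|+C\sqrt d\,\eta .
\]
The prior $\rho_{y,\delta}$ is $\delta^{-1}$-strongly log-concave, so \eqref{eq:contr} supplies the factor $(K+1)/(K+2)$. As $\delta$ is small, a step conditioned on small noise contracts ${\cal W}_1$ by a factor $e^{-c}$, up to an additive error $C\sqrt d\,\eta$. Smallness of the noise does not depend on the state. Using the contraction for $n-1$ steps and Lemma~\ref{lem:close} for the last one, we obtain
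\begin{equation}\label{eq:forget}
\TV\big(P_u^n(x,\cdot),\pi'P_u^n\big)\leq\frac Ch\Big(e^{-cn}\,\bbE_{\pi'}|q-x|+\sqrt d\,\eta\Big)+Cne^{-n}.
\end{equation}

\emph{The unadjusted steps give a warm start.} Run $P_u$ from $\pi'$, and let $\sigma_k$ be the law after $k$ steps, restricted to the event that all of them were good. Lemma~\ref{lem:local} gives $\sigma_k\leq e^{2k\bar\omega}\pi'\leq e^2\pi'$ for $k\leq n$. It also shows that the mass lost in each step is at most $Ce^{-n}$. Hence $\pi'P_u^n$ is within $Cne^{-n}$ of a $2e^2$-warm law. The measure $\pi'$ is $\delta^{-1}$-strongly log-concave, so it satisfies Condition 2 with $\psi^2\delta\geq c$. By Theorem~\ref{th:main}(ii) and \eqref{eq:forget}, after the $n$ Metropolis steps the law is within
\begin{equation}\label{eq:inner}
Ch^{-1}e^{-cn}\big(\sqrt d+\bbE_{\pi'}|q-x|\big)
\end{equation}
of $\pi'$ in total variation.

\emph{The outer loop.} Let $x_k$ be the exact proximal sampler started at $q_0$. It leaves $\pi$ invariant, and \eqref{eq:contr} gives ${\cal W}_1({\rm law}(x_k),\pi)\leq(1+\delta/\kappa)^{-k}D$. Because the next step begins by adding Gaussian noise, $\TV({\rm law}(x_{k+1}),\pi)$ is at most $1/h$ times this bound. The error is thus at most $\varepsilon/2$ after
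\[
T=1+\Big\lceil\frac{2\kappa}\delta\log\frac{2D}{\varepsilon h}\Big\rceil
\]
iterations. Also $\bbE|x_k-q_0|\leq2D$, and so $\bbE|x_{k+1}-x_k|\leq4D$.

Couple the exact and the implemented iterations until they first differ, and average \eqref{eq:inner} along the exact chain. The probability that they ever differ is at most
\[
CTh^{-1}e^{-cn}(\sqrt d+D)\leq C(ne^\Lambda)^Ce^{-cn},
\]
with constants independent of $C_0$. This is at most $\varepsilon/2$ when $C_0$ is large enough in terms of $\nu$. The total number of steps is $2nT\leq C\kappa d^{2/\nu}\Lambda^4$, and each uses at most $C$ evaluations and one draw from \eqref{eq:tilt}.

\section{Outlook: the price of high order}

Once the tilts \eqref{eq:tilt} can be sampled and $V$ satisfies Condition 1, irregularity of the prior places no restriction on the scaling exponent. This conclusion has several limitations.

The number of gradients per step grows exponentially with $\nu$, as it does for integrators built by repeated composition. We have not tracked the other constants and report no experiments, so the dimension at which a given order becomes worthwhile is not known. The analysis assumes exact arithmetic. In floating point, the nested differences \eqref{eq:G} would be better replaced by automatic differentiation, which is the case $\eta=0$.

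Condition 1 is stronger than a Lipschitz gradient. Theorem~\ref{th:cold} improves on the exponent $1/2$ of \cite{LC} only for potentials that satisfy it, either directly or after the embedding of Section~\ref{sec:linear}. For priors supported on a fixed lattice, Theorem~\ref{th:main}(i) holds but carries little information: Condition 2 fails, and a chain with small $\delta$ seldom moves.

Finally, the general theorem takes $\delta\sim d^{-2/\nu}$, while products allow $d^{-1/\nu}$. The reason is that \eqref{eq:flat} bounds the largest oscillation of $W$, whereas acceptance depends on its typical fluctuation. Since $\nu$ is arbitrary, this does not affect the range of attainable exponents. Closing the gap would halve the order needed for a given $\mu$.

\end{document}
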